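# Detecting changes in covariance with a test valid for every centred stationary Gaussian process

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a test for a change in the covariance of a $p$ dimensional time series of length $n$. It is invariant under invertible linear maps of the data, and it keeps its level in finite samples under every centred stationary Gaussian process. The null hypothesis involves no mixing condition, spectral density or bound on conditioning.

We study power against a single change of bounded ratio, at least $\lceil\log n\rceil^8$ points from either end, between Gaussian linear processes with geometrically decaying memory. If $p/n\to0$ and only the innovation covariance changes, the test attains the minimax detection boundary of independent data, including its constant, which we determine. If $p\le\gamma n$ with $\gamma<1$, it detects changes in the marginal covariance within a constant factor of that boundary. The main tool is an inequality for Gaussian random matrices with arbitrarily dependent entries. The results are theoretical, and our tuning constants are too conservative for practical use.

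*Keywords:* changepoint, serial dependence, minimax testing, random matrices

## 1 Introduction

A procedure for detecting changes in covariance should raise few false alarms however a stable system behaves. Ryan and Killick (2023) pursued this aim through the eigenvalues of the ratio of two sample covariance matrices. For independent observations the unknown covariance cancels from the ratio, even when $p$ is comparable to $n$. Serial dependence does not cancel. In their simulations, an autoregressive coefficient of 0.3 already takes the false positive rate close to one.

This raises the question of whether a test can be free of the whole second order structure, temporal as well as spatial, and at what cost in power. The nuisance parameter has on the order of $np^2$ coordinates, while only $np$ numbers are observed. It is also the same kind of object as the quantity being tested.

Existing methods restrict the dependence. Dörnemann and Dette (2024) derive the null limit of a likelihood ratio scan for independent data with $p$ proportional to $n$, and Bao et al. (2026) develop an online spectral procedure. Aue et al. (2009) allow weak dependence in fixed dimension by estimating a long run covariance. Li and Li (2023) allow finite range dependence in high dimension, with a statistic that is not linearly invariant. For independent data, Cai and Ma (2013) find the minimax rate for the one sample problem in Frobenius norm. Liu, Gao and Samworth (2021) obtain minimax rates for changes in mean, and Moen (2024) for changes in variance and, in operator norm, covariance. We know of no earlier covariance changepoint test that is valid over all centred stationary Gaussian processes and has optimal power.

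In this work we give such a test and prove the following.

1. It is linearly invariant and has level $\alpha$ under every centred stationary Gaussian process, for all $n$ and $p$.
2. When $p/n\to0$, its detection boundary equals, to first order, that of an oracle who knows that the data are independent and knows the null covariance.
3. When $p\le\gamma n$ with $\gamma<1$, it attains that boundary up to a constant. Moreover, any consistent test for independent Gaussian data can be made valid under the full null. On independent alternatives this costs an arbitrarily small fraction of the sample and of the signal.

The power statements require geometrically decaying memory, a bounded ratio between the two covariances, and segments of length at least $\lceil\log n\rceil^8$. The second also requires that only the innovation covariance changes. Segments may be much shorter than $p$. We have chosen constants to keep the proofs short, and with them the test cannot reject unless $n>10^{13}$.

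Several ingredients are borrowed. The approximate independence of distinct frequencies underlies surrogate data (Theiler et al., 1992) and spectral tests of stationarity (Dwivedi and Subba Rao, 2011). Ibragimov and Müller (2010) base robust inference on independent groups with unknown variances. Products of predictably chosen factors are used by Robbins and Siegmund (1974) and Shafer (2021). Our random matrix inequality adapts the device of counting zeros along a Gaussian rotation (Kane, 2011). The transfer in point 3 uses the counting argument of Harris (2020).

In Section 2 we define a two sample statistic. In Section 3 we study it under the null and the alternative. In Section 4 we turn it into a changepoint test. Proofs are in the appendices.

## 2 Two Sample Tests for the Covariance

Let $X_1,\dots,X_n\in\mathbb R^p$ with $n\ge3$. The null hypothesis is
$$H_0:\ X_1,\dots,X_n\text{ are consecutive terms of a centred stationary Gaussian process.}$$
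We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for a Euclidean norm. Under the trace inner product, the symmetric $p\times p$ matrices form a Euclidean space of dimension $\nu=p(p+1)/2$.

For a change from $\Sigma_1$ to $\Sigma_2$ at time $\tau$, put $\theta=\tau/n$ and $\bar\Sigma=\theta\Sigma_1+(1-\theta)\Sigma_2$. We measure the size of the change by
$$\rho(\tau;\Sigma_1,\Sigma_2)=\frac{\tau(n-\tau)}{2n}\big\|\bar\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\bar\Sigma^{-1/2}\big\|_F^2 .$$
This depends on the covariances only through the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. For $\Lambda\ge1$, define $\rho_*=\rho_*(\Lambda)$ by
$$\mathcal I(\rho_*)=\Lambda,\qquad\text{where}\quad \mathcal I(\rho)=\tfrac12\{\rho-\nu\log(1+\rho/\nu)\}.$$
The function $\mathcal I$ is convex and increasing, with $\mathcal I(0)=0$. Writing $a=\nu/\rho_*$, we have
$$\Lambda=\frac{\rho_*}2\int_0^1\frac{s\,ds}{s+a},\qquad 2\Lambda\le\frac{\rho_*}{1+a}\le4\Lambda,\qquad \rho_*\asymp\Lambda+p\sqrt\Lambda. \tag{1}$$

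We now define a statistic $T(I_1,I_2)$ that compares two disjoint intervals of times. Set
$$K=\lceil\log n\rceil,\qquad J=K^2,\qquad m=300K^5,\qquad\eta=n^{-70}.$$
The tuning parameters are $\Lambda\ge1$, an integer $0\le q\le K$ and a fraction $w\in[1/K,1-1/K]$. Let $V_t=(X_t^T,\dots,X_{t-q}^T)^T$, which has dimension $d=p(q+1)$. Let
$$I_i^-=\{t:[t-mJ-q,\,t+mJ]\subset I_i\},\qquad n_i=|I_i^-|,\qquad N=\frac{n_1n_2}{n_1+n_2}.$$
If either $I_i^-$ is empty we set $T=0$. We may therefore assume that $n>600K^7$.

**Splitting.** Cut $[0,\pi]$ into $[0,\pi w)$ and $K$ further intervals of equal length, numbered $0,\dots,K$. Let $\mathcal B_k$ be the set of angles $\varphi\in[-\pi,\pi]$ with $|\varphi|$ in the $k$th interval. Define $\mathcal B_k^-$ likewise, after shortening that interval by $K^{-2}$ at both ends. Let
$$b_k(\varphi)=\sum_{|j|\le m}b_{kj}e^{-\mathrm ij\varphi}$$
be the circular convolution of the indicator of $\mathcal B_k^-$ with the probability density proportional to $\cos^{2m}(\varphi/2)$. This density puts mass at most $(2m+1)e^{-m/(4K^4)}\le\eta$ outside $[-K^{-2},K^{-2}]$. Also, the mean of $b_k$ is at least $1/(3K^2)$. Hence $b_k$ is real and even, and
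$$0\le b_k\le1,\qquad b_k\le\eta\text{ outside }\mathcal B_k,\qquad \beta_k:=\sum_jb_{kj}^2\ge1/n. \tag{2}$$
The $k$th *fold* and its sample covariances are
$$Y_{k,t}=\sum_{|j|\le m}b_{kj}V_{t-jJ},\qquad S_{k,i}=\frac1{\beta_kn_i}\sum_{t\in I_i^-}Y_{k,t}Y_{k,t}^T.$$
The filter has response $b_k(J\omega)$. Each fold therefore occupies a fine comb of frequencies, and the combs are almost disjoint.

**Comparing.** Fold 0 is used for whitening. Let $S_0=(n_1S_{0,1}+n_2S_{0,2})/(n_1+n_2)$, partitioned into blocks of sizes $p$ and $pq$. Put
$$B=\big(I_p,\ -S_0^{12}(S_0^{22})^{-1}\big),\qquad W=(BS_0B^T)^{-1/2}B,$$
with $B=I_p$ if $q=0$. Thus $WV_t$ is a standardised autoregressive residual. For $1\le k,l\le K$ let
$$Z_k=\sqrt{\frac N{2K}}\;W(S_{k,1}-S_{k,2})W^T,\qquad \xi_l=\frac1{l+aK}\sum_{1\le k<l}\langle Z_k,Z_l\rangle. \tag{3}$$
A change pushes all the $Z_k$ in the same direction. With $g(x)=\max\{0,\,1+x-(25x)^4\}$, define
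$$\tilde T=\sum_{j=0}^{4K}\frac1{(j+1)(j+2)}\prod_{l=1}^Kg(2^{-j}\xi_l), \tag{4}$$
and set $\tilde T=0$ if $S_0$ is singular.

**Screening.** Let $\mathcal T$ be the set of $t$ for which $[t-q,t]$ lies in $I_1$ or in $I_2$. Let $\mathbf V$ have rows $V_t^T$ for $t\in\mathcal T$, and put
$$S=\mathbf V^T\mathbf V,\qquad P=\mathbf VS^{-1}\mathbf V^T,\qquad e_\omega=(e^{\mathrm it\omega})_{t\in\mathcal T}.$$
We set $T=\tilde T$ if
$$S\text{ is invertible},\qquad\min_\omega|(I-P)e_\omega|\ge1,\qquad S_0\succeq n^{-2}S, \tag{5}$$
and $T=0$ otherwise. The middle condition says that no combination of the observed variables is nearly a pure sinusoid.

**Proposition 2.1.** *The statistic $T$ is unchanged by $X_t\mapsto AX_t$ for any invertible $A$. More generally, it is unchanged by $V_t\mapsto GV_t$ for any invertible block upper triangular $G$.*

The Gaussian assumption in $H_0$ cannot simply be removed.

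**Proposition 2.2.** *Suppose a test has level $\alpha$ under every strictly stationary process. Then for any two covariance matrices there are independent Gaussian data, changing from one to the other at some $\tau\in[n/4,3n/4]$, against which its power is at most $3\alpha$.*

## 3 Random Matrix Theory

Under $H_0$, ideal filters with disjoint supports would produce independent folds. Our filters leak by a factor $\eta$, relative to the population covariance. Whitening could amplify this leakage without bound, because under strong dependence a sample covariance can be arbitrarily smaller than its population counterpart. The next result shows that the screen (5) controls the amplification.

**Proposition 3.1.** *Let $\mathbf V$ be an $\ell\times d$ matrix with centred, jointly Gaussian entries and rank $d$ almost surely. Let $\mathbf V'$ be an independent copy, and define $S$ and $P$ from $\mathbf V$ as above. Then*
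$$\mathbb E\Big[\big\{\mathbb E\big(\|(I-P)\mathbf V'S^{-1/2}\|_F^2\ \big|\ \mathbf V\big)\big\}^{1/2}\Big]\le d\ell^2 .$$
*Suppose in addition that the rows are the terms, at times $t\in\mathcal T$, of a stationary process with marginal covariance $\Gamma$. Then for all $x>0$,*
$$\mathbb P\Big(\min_\omega|(I-P)e_\omega|\ge1,\ \operatorname{tr}(S^{-1}\Gamma)>x^2\Big)\le d\ell^2/x .$$

This leads to our first main result.

**Theorem 3.2.** *Under $H_0$, $\mathbb E\,T(I_1,I_2)\le1+2/n$. This holds for all $n\ge3$ and $p$, all disjoint intervals $I_1,I_2$ and all admissible tuning parameters.*

By Markov's inequality, rejecting when $T\ge2e^\Lambda$ gives level $e^{-\Lambda}$. To study power we fix $M>1$ and make two assumptions.

**Assumption 3.1.** We have $K^8\le\tau\le n-K^8$. There are independent processes
$$X_t^{(i)}=\sum_{j\ge0}\Psi_j^{(i)}\varepsilon_{t-j}^{(i)},\qquad \Psi^{(i)}_0=I,\qquad i=1,2,$$
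whose innovations are independent $N(0,\Sigma_i)$ with $0\prec M^{-1}\Sigma_2\preceq\Sigma_1\preceq M\Sigma_2$. In coordinates where $\bar\Sigma=I$:

- the $j$th coefficients of $\Psi^{(i)}(z)=\sum_j\Psi^{(i)}_jz^j$ and of its inverse power series have norm at most $Me^{-j/M}$;
- $\mathbb E|X_t-X_t^{(i)}|^2\le Mp\,e^{-|t-\tau|/M}$, where $i=1$ for $t\le\tau$ and $i=2$ for $t>\tau$.

The last condition allows a transient, such as occurs when the innovation covariance of a stable autoregression changes. An *independent alternative* is the special case in which the $X_t$ are independent, $N(0,\Sigma_1)$ up to time $\tau$ and $N(0,\Sigma_2)$ afterwards.

**Assumption 3.2.** We have $n\to\infty$, $\Lambda\to\infty$ and $\Lambda\le\log\log n$. One of the following holds.

- **(a)** $p/n\to0$ and $\Psi^{(1)}=\Psi^{(2)}$. We take $q=\lfloor\min\{K,(n/p)^{1/5}\}\rfloor$ and $w=1/q$, and write $\rho=\rho(\tau;\Sigma_1,\Sigma_2)$.
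- **(b)** $p\le\gamma n$ for a fixed $\gamma<1$. We take $q=0$ and a fixed $w\in(\gamma,1)$, and write $\rho=\rho(\tau;\operatorname{Cov}X^{(1)}_0,\operatorname{Cov}X^{(2)}_0)$.

The two definitions of $\rho$ agree for independent alternatives. All limits below hold along arbitrary sequences of models that satisfy the assumptions, and hence uniformly.

**Theorem 3.3.** *Fix $\epsilon\in(0,1)$.*

1. *Let Assumptions 3.1 and 3.2 hold. Let $I_1\subset[1,\tau-K^2]$ and $I_2\subset[\tau+K^2,n]$, with $|I_1|\sim\tau$ and $|I_2|\sim n-\tau$. Put $C_0=1+\epsilon$ in regime (a), and let $C_0=C_0(M,\gamma,w)$ be sufficiently large in regime (b). If $\rho\ge C_0\rho_*(\Lambda)$, then*
$$\mathbb P\{\log T(I_1,I_2)\ge(1+\epsilon/2)\Lambda\}\to1 .$$
2. *Let $p\le n$, $\tau(n-\tau)/n\ge n^{2/3}$, $\Lambda\to\infty$ and $\Lambda\le\log\log n$. Consider any tests whose size is at most $e^{-\Lambda}$ for independent $N(0,I)$ data. Their infimum power, over independent alternatives with a change at $\tau$ and $\rho\ge(1-\epsilon)\rho_*(\Lambda)$, tends to zero.*

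In regime (a) the two parts match. The constant is therefore sharp even for a change in the middle of the series, which is the situation of Proposition 2.2.

## 4 Practical Considerations

### 4.1 Threshold for Detecting a Change

When $\tau$ is unknown, let $t_j=\lfloor n/(1+e^{-j/\Lambda})\rfloor$ and
$$T_j=T\big([1,t_{j-1}],\,[t_{j+2}+1,n]\big),\qquad|j|\le\lceil\Lambda e^\Lambda\rceil .$$
The *scan test* rejects if the average of the $T_j$ is at least $2/\alpha$.

**Theorem 4.1.** *Fix $\alpha,\epsilon\in(0,1)$.*

1. *The scan test has level $\alpha$ under $H_0$, for all $n\ge3$ and $p$.*
2. *Under Assumptions 3.1 and 3.2, its power tends to one if $\rho\ge C_0\rho_*(\Lambda)$ and $|\log\{\tau/(n-\tau)\}|\le e^\Lambda$. Here $C_0$ is as in Theorem 3.3. The condition on $\tau$ is automatic when $\Lambda=\log\log n$.*
3. *Let $p\le n$, and consider any tests of level $\alpha$ for independent $N(0,I)$ data. Their infimum power over independent alternatives with $\rho\ge(1-\epsilon)\rho_*(\log\log n)$ is at most $\alpha+o(1)$.*

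So in regime (a) the minimax boundary is $\rho_*(\log\log n)$, whether the null is standard white noise or all of $H_0$. Its two extreme forms are
$$\frac{\tau(n-\tau)}n\big\|\bar\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\bar\Sigma^{-1/2}\big\|_F^2\sim
\begin{cases}4\log\log n,&p^2=o(\log\log n),\\[2pt] 2p\sqrt{2\log\log n},&\log\log n=o(p^2).\end{cases}$$

In regime (b) we do not identify the best constant. We can nevertheless show that, against independent alternatives, enlarging the null to $H_0$ has an arbitrarily small cost.

**Theorem 4.2.** *Fix $\alpha,\gamma\in(0,1)$ and $0<\epsilon<1-\gamma$. Let $p\le\gamma n$ and $n'=\lfloor(1-\epsilon)n\rfloor$. Let $\phi_n$ be non-randomised tests based on $n'$ observations. Suppose that their size over independent, identically distributed centred Gaussian data tends to zero. Suppose also that their power tends to one uniformly over independent alternatives with $\rho\ge\rho_n$.*

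*Then there are tests based on $n$ observations that have level $\alpha$ under $H_0$, and whose power tends to one uniformly over independent alternatives with $\rho\ge(1+\epsilon)\rho_n$.*

### 4.2 Minimum Segment Length

The statistic of Ryan and Killick (2023) inverts the sample covariance of each segment, so each segment must be longer than $p$. Our statistic inverts only pooled matrices. The results above need segments of length $K^8$, whatever the value of $p\le\gamma n$.

### 4.3 Multiple Changepoints

Suppose that each segment between changepoints is distributed as a stretch of a centred stationary Gaussian process. Different segments may depend on each other in any way. Fix a family $\mathcal F$ of pairs $(I_1,I_2)$, and report the smallest interval containing $I_1\cup I_2$ whenever $T(I_1,I_2)\ge2|\mathcal F|/\alpha$. By Theorem 3.2 and a union bound, with probability at least $1-\alpha$ every reported interval straddles a changepoint. We make no claim about localisation rates.

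## 5 Conclusion

A test for a change in covariance can be valid under every centred stationary Gaussian process and still have optimal power against the short memory alternatives of Assumption 3.1. Optimality holds with the exact constant for changes in innovation covariance when $p/n\to0$. It holds in rate for changes in marginal covariance when $p\le\gamma n$.

Some limitations remain. The filters are very long, so we report no simulations, and a usable implementation would need much better constants. Long memory is allowed under the null but is not covered by the power results. We have also not determined the exact constant when $p/n$ has a positive limit.

## A Auxiliary Results

The letters $c$ and $C$ denote positive constants that may change from line to line. We use two standard facts. A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ (hypercontractivity; Janson, 1997). If $y\sim N(0,\mathcal C)$ and $x>0$, then
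$$\mathbb P\Big(\big||y|^2-\operatorname{tr}\mathcal C\big|>2\sqrt{x\|\mathcal C\|\operatorname{tr}\mathcal C}+2x\|\mathcal C\|\Big)\le2e^{-x} \tag{6}$$
(Laurent and Massart, 2000).

**Lemma A.1.** *If $\mathbb E\xi=0$ and $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2<\infty$, then $\mathbb Eg(\xi)\le1$. This applies to every quadratic form in a centred Gaussian vector that has mean zero.*

*Proof.* The function $g$ vanishes for $|x|\ge0.05$, is at most $1.02$, and is 200-Lipschitz. Let $\sigma^2=\mathbb E\xi^2$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge\sigma/2)\ge3/80$. If $\sigma\ge0.1$, then $\mathbb Eg(\xi)\le1.02\times77/80<1$.

Suppose that $\sigma<0.1$, and write
$$g(x)=(1+x)_+-\min\{(25x)^4,(1+x)_+\}.$$
We have $\mathbb E(1+\xi)_+\le1+\mathbb E\xi^4\le1+15\sigma^4$. The event $\sigma/2\le|\xi|\le1/2$ has probability at least $3/80-240\sigma^4\ge0.0135$. On it the minimum above is at least $5000\sigma^4$. Hence $\mathbb Eg(\xi)\le1+15\sigma^4-67\sigma^4\le1$.

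A mean zero Gaussian quadratic form can be written as $\sum_j\lambda_j(z_j^2-1)$ with independent standard normal $z_j$. Its variance is $2\sum\lambda_j^2$. Its fourth moment is $12(\sum\lambda_j^2)^2+48\sum\lambda_j^4$, which is at most 15 times the squared variance. ∎

**Lemma A.2.** *Let $Y^\circ_{k,t}$ be a second array. Let a superscript $\circ$ mark quantities computed from it, using the same $\beta_k$. Suppose that*
$$|Y^\circ_{k,t}|\le n^3,\qquad|Y_{k,t}-Y^\circ_{k,t}|\le n^3\eta\qquad(0\le k\le K,\ t\in I_1^-\cup I_2^-), \tag{7}$$
*and that $S_0\succeq n^{-12}I$ or $S_0^\circ\succeq n^{-12}I$. Then $\|S_0-S_0^\circ\|\le n^8\eta$ and $|\tilde T-\tilde T^\circ|\le n^{-4}$.*

*Proof.* Put $D_k=S_{k,1}-S_{k,2}$ and $H=W^TW$. Block inversion gives
$$H=S_0^{-1}-\operatorname{diag}\big(0,(S_0^{22})^{-1}\big),\qquad\langle Z_k,Z_l\rangle=\frac N{2K}\operatorname{tr}(HD_kHD_l). \tag{8}$$
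By (2) and (7), both versions of $S_0$ and of $D_k$ have Frobenius norm at most $n^8$. The two versions differ by at most $n^8\eta$ in that norm. Both versions of $S_0$ are therefore at least $\frac12n^{-12}I$. It follows that $\|H\|,\|H^\circ\|\le n^{13}$ and $\|H-H^\circ\|\le n^{33}\eta$.

The two versions of the trace in (8) thus differ by at most $n^{63}\eta$, and so $|\xi_l-\xi_l^\circ|\le n^{64}\eta$. Each product in (4) changes by at most $200K(1.02)^Kn^{64}\eta\le n^{-4}$. The weights in (4) sum to less than one. ∎

**Lemma A.3.** *Let $\Lambda\to\infty$. Let $Z_1,\dots,Z_K$ be independent vectors in a Euclidean space of dimension $\nu$, whose coordinates are polynomials of degree at most two in Gaussian variables. Define $\xi_l$ by (3). Suppose that:*

- *$\max_k|\mathbb EZ_k-\mu|=o(|\mu|)$, where $K|\mu|^2=r\rho_*$;*
- *$\operatorname{Cov}Z_k\preceq\kappa I+\mathcal E$, where $1\le\kappa\le r$ and $\kappa=O(1)$;*
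- *$\mathcal E\succeq0$, $\|\mathcal E\|=O(1)$, $\|\mathcal E\|=o(1+a)$ and $\operatorname{tr}\mathcal E=o(\nu)$.*

*If $0<\lambda\le1$ and $x:=\lambda r\Lambda$ lies in $[\Lambda,K^{1/3}]$, then*
$$\sum_{l=1}^K\log g(\lambda\xi_l)\ge x\{2-\kappa\lambda-o_P(1)\}.$$

*Proof.* Put $c_l=1/(l+aK)$, $U_l=c_l\sum_{k<l}Z_k$ and $\mu_l=\mathbb EZ_l$, so that $\xi_l=\langle U_l,Z_l\rangle$. Since $a\rho_*=\nu\ge1$, (1) gives $a\ge1/(8\Lambda)$. We use the bounds
$$lc_l\le\frac1{1+a},\qquad \nu c_l\le\frac{\rho_*}K,\qquad c_l\le\frac{8\Lambda}K,\qquad\sum_lc_l\le\log(1+8\Lambda),\qquad\sum_l\sqrt l\,c_l\le\frac{2\sqrt K}{1+a}.$$
With (1), these imply
$$lc_l|\mu|^2\le\frac{4r\Lambda}K,\qquad|\mu|\sum_l\sqrt l\,c_l\le4\sqrt{r\Lambda},\qquad\frac{\rho_*}K\sum_llc_l\sim\frac{\rho_*}K\sum_l(l-1)c_l\sim2\Lambda. \tag{9}$$

*The vectors $U_l$.* Since $\kappa\le r$,
$$\mathbb E|U_l|^2\le(1+o(1))\,c_l^2(l^2|\mu|^2+l\kappa\nu)\le(1+o(1))\frac{r\rho_*}K\,lc_l . \tag{10}$$
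Expand $|\sum_{k<l}Z_k|^2$ around the means of the $Z_k$. The linear, off-diagonal and diagonal parts have standard deviations at most $Cl^{3/2}|\mu|$, $Cl\sqrt\nu$ and $C\sqrt l\,\nu$, the last by hypercontractivity. After multiplying by $c_l^2$ and summing over $l$, these contribute at most
$$C\sqrt{r\Lambda},\qquad C\sqrt{\Lambda\log(1+8\Lambda)},\qquad C\Lambda/\sqrt K .$$
For the middle term we used $\nu\sum lc_l^2\le C\Lambda$ and $\sum lc_l^2\le\sum c_l$. Hence
$$\sum_l|U_l|^2\le(2+o_P(1))\,r\Lambda .$$
The same bounds give
$$\sum_l\mathbb E\langle U_l,\mathcal EU_l\rangle\le\frac{Cr\Lambda\|\mathcal E\|}{1+a}+\frac{C\Lambda\operatorname{tr}\mathcal E}\nu=o(r\Lambda).$$

*The linear term.* By (9), $\sum_l\langle U_l,\mu_l\rangle$ has mean $(2+o(1))r\Lambda$ and standard deviation $O(\sqrt{r\Lambda})$. By (10), the martingale $\sum_l\langle U_l,Z_l-\mu_l\rangle$ has variance $O(r\Lambda)$. So $\lambda\sum_l\xi_l=(2+o_P(1))x$.

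*The quadratic term.* We have
$$\mathbb E(\xi_l^2\mid Z_1,\dots,Z_{l-1})\le\kappa|U_l|^2+\langle U_l,\mathcal EU_l\rangle+\langle U_l,\mu_l\rangle^2 ,$$
and
$$\lambda^2\,\mathbb E\langle U_l,\mu_l\rangle^2\le C\lambda^2\{(lc_l|\mu|^2)^2+lc_l^2|\mu|^2\}\le Cx^2/K^2 .$$
Together with (10), these give $\mathbb E(\lambda\xi_l)^2\le Cx/K$. Hypercontractivity then gives $\sum_l\mathbb E(\lambda\xi_l)^4\le Cx^2/K\to0$. Therefore $\max_l|\lambda\xi_l|=o_P(1)$. Also, $\sum_l(\lambda\xi_l)^2$ differs by $o_P(1)$ from the sum of its conditional means, so it is at most $2\kappa\lambda x+o_P(x)$.

The result follows because $\log g(y)=y-(\frac12+o(1))y^2$ as $y\to0$. ∎

**Lemma A.4.** *Let $p\le n$, with $p$ either constant or tending to infinity. Let $\Lambda\to\infty$, $\Lambda\le\log\log n$ and $0<\rho\le\rho_*(\Lambda)$. Let $u_s\in[-1,1]$ be at most $n$ weights with $N:=\sum_su_s^2\ge n^{2/3}$.*

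*There are random covariance matrices $\Sigma(u)$, with $\Sigma(0)=I$ and a joint law depending only on $p$ and $\rho/N$, for which the following hold. Let $Q$ be the mixture law of conditionally independent $X_s\sim N(0,\Sigma(u_s))$. Let $L$ be its density with respect to the law $P_0$ of independent $N(0,I)$ vectors.*

1. *In probability, $\sup_{|u|\le1}\|\Sigma(u)-I\|\to0$, and $N\|\Sigma(u)-\Sigma(u-1)\|_F^2/(2\rho)\to1$ uniformly for $u\in[0,1]$.*
2. *Under $Q$, $\log L\le\mathcal I(\rho)+o_P(\Lambda)$.*
3. *If $\rho\le\rho_*(\Lambda)/\Lambda^2$, then $\mathbb E_{P_0}|L-1|\to0$.*

*Proof.* If $p$ is constant, take $\Sigma(u)=\operatorname{diag}(1+u\sqrt{2\rho/N},1,\dots,1)$. Under $Q$, $\log L$ has mean $(1+o(1))\rho/2$ and variance $\rho$. Here $\rho=O(\Lambda)$ and $\rho/2=\mathcal I(\rho)+O(\log\Lambda)$, and in part 3 we have $\rho\to0$. All three claims follow.

Now let $p\to\infty$. Put $y=\rho/\nu$ and $\sigma^2=y/N$. By (1), $p\sigma^2\le C\Lambda/N\to0$. Let $G$ be strictly lower triangular with independent $N(0,\sigma^2)$ entries, and define $\Sigma(u)$ through the recursion
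$$X_{s,k}=u_s\sum_{j<k}G_{kj}X_{s,j}+\{1-(k-1)u_s^2\sigma^2\}^{1/2}z_{s,k},$$
where the $z_{s,k}$ are independent standard normal variables. We have $\|G\|=O_P(\sigma\sqrt p)=o_P(1)$. The diagonal correction has Frobenius norm at most $p^{3/2}\sigma^2=o(p\sigma)$. Hence, uniformly in $u$,
$$\|\Sigma(u)-I\|=o_P(1),\qquad\|\Sigma(u)-I-u(G+G^T)\|_F=o_P(p\sigma).$$
Since $\|G+G^T\|_F^2=(2+o_P(1))\nu\sigma^2$, part 1 follows.

Let $\mathbf X_k$ contain the first $k-1$ columns of the data matrix, and let $U=\operatorname{diag}(u_s)$. The $k$th row of $G$ is independent of $\mathbf X_k$. So under $Q$, given $\mathbf X_k$, the $k$th column is $N(0,I+E_k)$, where
$$E_k=\sigma^2U\{\mathbf X_k\mathbf X_k^T-(k-1)I\}U .$$
Put $\psi(e)=e-\log(1+e)$. Then $\log L$ is the sum of $\frac12\sum_k\operatorname{tr}\psi(E_k)$ and a $Q$-martingale with predictable variation $\frac12\sum_k\|E_k\|_F^2$.

To bound this variation, condition on $G$, so that the rows are independent. The off-diagonal part of $\sigma^{-4}\|E_k\|_F^2$ has mean at most $(1+o_P(1))N^2(k-1)$. Its variance is $O_P(k^2N^3)$, because only pairs of terms that share a row are correlated. The diagonal part has mean $O_P\{Nk(1+p^2\sigma^2)\}=o_P(N^2k)$, because $p^2\sigma^2\le Cp\Lambda/N=o(N)$. These bounds are uniform in $k$. Summing them gives
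$$\sum_k\|E_k\|_F^2\le(1+o_P(1))\,\nu y^2. \tag{11}$$
By stopping the martingale before its predictable variation exceeds $\nu y^2$, we see that it is $O_P(\rho/\sqrt\nu)$.

We claim that $\sum_k\operatorname{tr}\psi(E_k)\le(1+o_P(1))\nu\psi(y)$. By passing to subsequences, it suffices to treat two cases.

- Suppose $y\to0$. Every eigenvalue $e$ of $E_k$ is at least $-p\sigma^2$, so $\psi(e)\le(1+o(1))e^2/2$. The claim follows from (11) and $\psi(y)\sim y^2/2$.
- Suppose $y\ge c$. Then $\nu$ and $y$ are $O(\Lambda)$, and Chebyshev's inequality gives $\sigma^2\mathbf X_k^TU^2\mathbf X_k=y(I+o_P(1))$ uniformly in $k$. By Weyl's inequality, $k-1$ eigenvalues of $E_k$ equal $(1+o_P(1))y$ and the rest have modulus at most $p\sigma^2$. The latter contribute $O(np^3\sigma^4)=o(1)$ in total.

As $\mathcal I(\rho)=\nu\psi(y)/2$, we have shown that
$$\log L\le(1+o_P(1))\,\mathcal I(\rho)+O_P(\rho/\sqrt\nu).$$
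By (1), $\rho_*/\sqrt\nu=o(\Lambda)$, which gives part 2. In part 3 both terms are $o_P(1)$, by convexity of $\mathcal I$. Hence $\mathbb E_{P_0}|L-1|=2\,\mathbb E_Q(1-1/L)_+\to0$. ∎

## B Proof of Main Results

### Proof of Proposition 2.1

Under $V_t\mapsto GV_t$, each of $S$, $S_0$ and $D_k$ is multiplied by $G$ on the left and $G^T$ on the right, and $P$ is unchanged. So (5) is unchanged. Block triangularity gives $S_0^{22}\mapsto G_{22}S_0^{22}G_{22}^T$. By (8), $H\mapsto G^{-T}HG^{-1}$, and every $\xi_l$ is unchanged. ∎

### Proof of Proposition 2.2

Alternate blocks of $n$ independent $N(0,\Sigma_1)$ vectors with blocks of $n$ independent $N(0,\Sigma_2)$ vectors. Shift the sequence by a uniform element of $\{1,\dots,2n\}$. The result is strictly stationary. With probability at least $1/3$, its first $n$ terms contain one change, located in $[n/4,3n/4]$. The average power against these alternatives is therefore at most $3\alpha$. ∎

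### Proof of Proposition 3.1

Let $P(s)$ be the projection onto the column space of $\mathbf V(s)=\mathbf V\cos s+\mathbf V'\sin s$. By Cramer's rule, each entry $P_{jk}(s)$ is a ratio of polynomials in $\tan s$ of degree at most $2d$. It takes values in $[0,1]$ if $j=k$, and in $[-1/2,1/2]$ otherwise. Its singularities are therefore removable. Unless it is constant, it takes each value at most $2d$ times on $(-\pi/2,\pi/2)$. Hence
$$\int_{-\pi/2}^{\pi/2}|\dot P_{jk}(s)|\,ds\le2d .$$
For each $s$, the pair $(\mathbf V(s),\dot{\mathbf V}(s))$ has the law of $(\mathbf V,\mathbf V')$. Taking expectations gives $\mathbb E|\dot P_{jk}(0)|\le2d/\pi$, and so $\mathbb E\|\dot P(0)\|_F\le2d\ell^2/\pi$.

Now $\dot P(0)=A+A^T$, where $A=(I-P)\mathbf V'S^{-1}\mathbf V^T$ satisfies $A^2=0$. Thus $\|\dot P(0)\|_F=\sqrt2\,R$, where $R=\|(I-P)\mathbf V'S^{-1/2}\|_F$. Given $\mathbf V$, the variable $R$ is the norm of a centred Gaussian vector, so $\mathbb E(R^4\mid\mathbf V)\le3\{\mathbb E(R^2\mid\mathbf V)\}^2$. Hölder's inequality then gives $\mathbb E(R^2\mid\mathbf V)\le3\{\mathbb E(R\mid\mathbf V)\}^2$. The first claim follows, since $\sqrt6<\pi$.

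In the stationary case let $F$ be the matrix spectral measure, whose total mass is $\Gamma$. Then
$$\mathbb E(R^2\mid\mathbf V)=\sum_{s,t\in\mathcal T}(I-P)_{st}\int e^{\mathrm i(s-t)\omega}\operatorname{tr}\{S^{-1}F(d\omega)\}=\int|(I-P)e_\omega|^2\operatorname{tr}\{S^{-1}F(d\omega)\}.$$
The measure $\operatorname{tr}\{S^{-1}F(d\omega)\}$ is non-negative. So the right side is at least $\operatorname{tr}(S^{-1}\Gamma)$ when $\min_\omega|(I-P)e_\omega|\ge1$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3.2

The determinant of $S$ is a polynomial in Gaussian variables, so it is either almost surely zero or almost surely non-zero. In the first case $T=0$. In the second, $d\le n$ and $\operatorname{Cov}V_t$ is invertible. By Proposition 2.1 and a Cholesky factorisation, we may assume that $\operatorname{Cov}V_t=I$.

Put $b_k^\circ=b_k1_{\mathcal B_k}$, extended periodically. Using the spectral representation $V_t=\int e^{\mathrm it\omega}\mathcal Z(d\omega)$, define the ideal folds
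$$Y^\circ_{k,t}=\int e^{\mathrm it\omega}\,b_k^\circ(J\omega)\,\mathcal Z(d\omega). \tag{12}$$
These processes are real, stationary and jointly Gaussian. They are independent for different $k$, because the $b_k^\circ$ have disjoint supports.

Stationarity gives $\mathbb E(S^\circ_{l,1}-S^\circ_{l,2})=0$. So, given the ideal folds $0,\dots,l-1$ with $S_0^\circ$ invertible, $\xi_l^\circ$ is a Gaussian quadratic form with mean zero. Applying Lemma A.1 successively for $l=K,\dots,1$ yields $\mathbb E\tilde T^\circ\le1$.

By (2), $\mathbb E|Y^\circ_{k,t}|^2\le d$ and $\mathbb E|Y_{k,t}-Y^\circ_{k,t}|^2\le d\eta^2$. There are at most $n^2$ pairs $(k,t)$, so (7) fails with probability at most $2n^{-3}$. By Proposition 3.1, the probability that (5) holds and $\operatorname{tr}S^{-1}>n^{10}$ is at most $n^{-2}$.

Outside these two events, either $T=0$, or $S_0\succeq n^{-2}S\succeq n^{-12}I$ and Lemma A.2 applies. In both cases $T\le\tilde T^\circ+n^{-4}$. Since $T\le1.02^K\le n$ always,
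$$\mathbb ET\le1+n^{-4}+n(n^{-2}+2n^{-3})\le1+2/n .\qquad∎$$

### Proof of Theorem 3.3, part 1

We work in coordinates where $\bar\Sigma=I$. Constants depend only on $M$, and in regime (b) also on $\gamma$ and $w$. "With high probability" means with probability tending to one.

We normalise spectral densities so that the covariance is their average over $\omega$. By Assumption 3.1, the spectral densities of $X^{(i)}$ lie between $cI$ and $CI$, and the autocovariances at lag $h$ have norm at most $Ce^{-|h|/M}$. Let $V^{(i)}_t$ be the stacked version of $X^{(i)}_t$, and let $\Gamma_i$ be its covariance, so that $cI\preceq\Gamma_i\preceq CI$. We have $n_1\sim\tau$ and $n_2\sim n-\tau$. Since $b_k\ge1-\eta$ on $\mathcal B_k$ except within $2K^{-2}$ of the ends of its interval, we also have $\beta_0\sim w$ and $K\beta_k\sim1-w$ uniformly for $k\ge1$.

*Step 1: ideal folds.* For $t\in I_i^-$, define $Y^\circ_{k,t}$ by applying (12) to $V^{(i)}$. These arrays are independent for different pairs $(k,i)$. Let $\mathbf V^*$ be the analogue of $\mathbf V$ built from $V^{(i)}$ on $I_i$. On $I_1\cup I_2$, the transient in Assumption 3.1 is smaller than any power of $n$. By Markov's inequality, (7) and $\|\mathbf V-\mathbf V^*\|\le n^{-10}$ hold with high probability.

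Let $\hat\beta_{k,h}$ be the Fourier coefficients of $(b_k^\circ)^2$. They satisfy $|\hat\beta_{k,h}|\le\hat\beta_{k,0}\in[\beta_k-\eta^2,\beta_k]$, and
$$\mathbb ES^\circ_{k,i}=\beta_k^{-1}\sum_h\hat\beta_{k,h}\operatorname{Cov}(V^{(i)}_{hJ},V^{(i)}_0).$$
As $J=K^2$ and $q\le K$, it follows that for large $n$
$$\|\mathbb ES^\circ_{k,i}-\Gamma_i\|_F\le n^{-10}. \tag{13}$$

For a unit vector $v$, the Gaussian vector $(v^TY^\circ_{0,t})_t$ has a covariance matrix of norm at most $C(q+1)$ and trace at most $Cwn$. We apply (6) on a $1/4$-net of the unit sphere, which has at most $9^d$ points. In regime (a) this gives
$$\|S_0^\circ-\mathbb ES_0^\circ\|=O_P\Big(\sqrt{q^2p/(wn)}\Big)=o_P(q^{-1/2}). \tag{14}$$
In regime (b) it gives $\|S_0^\circ\|\le C$ with high probability. The same bounds hold for $\mathbf V^{*T}\mathbf V^*/|\mathcal T|$.

*Step 2: the screen.* We show that, with high probability,
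$$cI\preceq S_0^\circ\preceq CI,\qquad cnI\preceq\mathbf V^{*T}\mathbf V^*\preceq CnI,\qquad\min_{\omega}\min_{v\in\mathbb C^d}|e_\omega-\mathbf V^*v|\ge c\sqrt n. \tag{15}$$
It suffices to consider $n^2$ equally spaced frequencies, since $e_\omega$ moves by $O(n^{-1/2})$ between neighbours.

In regime (a), the first two statements follow from Step 1. The real and imaginary parts of each of the $q+1$ blocks of $\mathbf V^{*T}e_\omega$ are Gaussian with covariance at most $CnI_p$. By (6) and a union bound, the projection of $e_\omega$ onto the columns of $\mathbf V^*$ has squared length at most $C(q+1)(p+\log n)=o(n)$ with high probability, uniformly in $\omega$. This gives the third statement.

In regime (b) we use a volume bound. If the covariance of a Gaussian vector $y$ has $k\ge cn$ eigenvalues that are at least $c$, then for all $y_0$ and $\delta>0$,
$$\mathbb P(|y-y_0|\le\delta\sqrt n)\le(C\delta)^k. \tag{16}$$
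For a unit vector $v$, the covariance of $(v^TY_{0,t}^\circ)_t$ dominates $c$ times a block diagonal matrix whose two blocks are Toeplitz with symbol $b_0^\circ(J\omega)^2$. That matrix has eigenvalues in $[0,1]$ and trace $(w+o(1))n$. With $c'=(w-\gamma)/3$, at least $(\gamma+c')n$ of its eigenvalues therefore exceed $c'$.

Take a $\delta$-net of the unit sphere and use $\|S_0^\circ\|\le C$. The probability that $|(v^TY^\circ_{0,t})_t|\le\delta\sqrt n$ for some unit $v$ is then at most
$$(3/\delta)^{\gamma n}(C\delta)^{(\gamma+c')n}+o(1).$$
This tends to zero for a small fixed $\delta$, which proves the first statement. The second follows in the same way, because $\operatorname{Cov}(\mathbf V^*v)\succeq c|v|^2I$ and $|\mathcal T|\sim n$.

For the third, suppose that $|e_\omega-\mathbf V^*v|\le\delta\sqrt n$. Either the real or the imaginary part of $e_\omega$ has length at least $\sqrt{|\mathcal T|/2}$. It lies within $\delta\sqrt n$ of $\mathbf V^*v'$ for a real $v'$, and the second statement forces $c\le|v'|\le C$. By (16) and a $\delta$-net of such $v'$, this event has probability at most $2n^2(C/\delta)^{\gamma n}(C\delta)^{|\mathcal T|}+o(1)$. This again tends to zero for a small fixed $\delta$.

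By (15), Step 1 and Lemma A.2, with high probability the screen (5) is passed and $T\ge\tilde T^\circ-n^{-4}$. It remains to bound $\tilde T^\circ$ from below. From now on all statistics are computed from the ideal folds, and we drop their superscript.

*Step 3: the whitening filter.* In regime (b), $W=S_0^{-1/2}$ lies between $cI$ and $CI$ with high probability.

In regime (a), write $\Psi(z)^{-1}=\sum_j\Phi_jz^j$ and $B_*=(I,\Phi_1,\dots,\Phi_q)$. Let $\Gamma'$ and $\Sigma'$ be the averages of the $\Gamma_i$ and of the $\Sigma_i$ with weights $n_i/(n_1+n_2)$. Then $\|\Sigma'-I\|\to0$. Since
$$B_*V_t^{(i)}=\varepsilon_t^{(i)}-\sum_{j>q}\Phi_jX_{t-j}^{(i)},$$
we have $\|B_*\Gamma'-(\Sigma',0)\|\le Ce^{-q/M}$. By (13) and (14), the second block $(B_*S_0)_2$ of $B_*S_0$ has norm $o_P(q^{-1/2})$. Now
$$B-B_*=\big(0,\ -(B_*S_0)_2(S_0^{22})^{-1}\big).$$
Hence $\|B-B_*\|=o_P(q^{-1/2})$ and $\|BS_0B^T-I\|=o_P(1)$. Write $W=(W_0,\dots,W_q)$ and $A(z)=(\sum_jW_jz^j)\Psi(z)$. By the Cauchy–Schwarz inequality,
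$$\sup_{|z|=1}\|A(z)-I\|=o_P(1). \tag{17}$$
Let $\Delta=\Sigma_1-\Sigma_2$ and $\Delta_{\rm abs}=(\Delta^2)^{1/2}$, so that $\Sigma_i\preceq I+\Delta_{\rm abs}$. For fixed $W$, the spectral density of $WV_t^{(i)}$ is $A\Sigma_iA^*$. By (17), it is at most $(1+o_P(1))(I+\Delta_{\rm abs})$.

*Step 4: moments of $Z_k$.* We condition on fold 0, on an event of high probability where the bounds of Step 3 hold with deterministic rates. The $Z_k$ are then independent. Put
$$\mu=\sqrt{N/(2K)}\;W(\Gamma_1-\Gamma_2)W^T,\qquad r=K|\mu|^2/\rho_*.$$
In regime (a), $W(\Gamma_1-\Gamma_2)W^T$ is the average of $A\Delta A^*$ over the unit circle. By (17), $r\sim\rho/\rho_*$. In regime (b), $r\ge c\rho/\rho_*$. In both, $r\le Cn^2$, and (13) gives $\max_k|\mathbb EZ_k-\mu|=o(|\mu|)$.

Let $f_i$ be the spectral density of $WV_t^{(i)}$, and suppose that $f_i\preceq\mathcal G$ for a real symmetric $\mathcal G$. For a symmetric matrix $F$, Isserlis' formula shows that the variance of $\sum_{t\in I_i^-}(WY_{k,t})^TF(WY_{k,t})$ equals
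$$2\iint\Big|\sum_{t\in I_i^-}e^{\mathrm it(\omega-\omega')}\Big|^2b_k^\circ(J\omega)^2\,b_k^\circ(J\omega')^2\operatorname{tr}\{Ff_i(\omega)Ff_i(\omega')\}\frac{d\omega\,d\omega'}{4\pi^2}.$$
The trace lies in $[0,\operatorname{tr}(F\mathcal GF\mathcal G)]$. Bounding $b_k^\circ(J\omega')$ by one and integrating first over $\omega'$, we find that the variance is at most $2n_i\beta_k\operatorname{tr}(F\mathcal GF\mathcal G)$. Since $1/N=1/n_1+1/n_2$,
$$\operatorname{Var}\langle F,Z_k\rangle\le(K\beta_k)^{-1}\operatorname{tr}(F\mathcal GF\mathcal G). \tag{18}$$
In both regimes we may take $\mathcal G=CI$. So $\operatorname{Cov}Z_k\preceq\kappa_0I$ for a constant $\kappa_0\ge1$.

*Step 5: the case $r\ge4\kappa_0$.* This covers regime (b) if $C_0$ is large enough. Let $\lambda=2^{-j}$ be the largest power of two with $\lambda\le1/\kappa_0$ and $\lambda r\Lambda\le K^{1/3}$. As $r\le Cn^2$, we have $0\le j\le4K$ for large $n$. Put $x=\lambda r\Lambda$. By maximality, either $j=O(1)$ and $x\ge2\Lambda$, or $x\ge K^{1/3}/2$.

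Lemma A.3, with $\kappa=\kappa_0$ and $\mathcal E=0$, gives in either case
$$\log\tilde T\ge(1-o_P(1))x-2\log(j+2)\ge(2-o_P(1))\Lambda .$$

*Step 6: regime (a) with $r<4\kappa_0$.* By Step 3 and (18), $\operatorname{Cov}Z_k\preceq\kappa I+\mathcal E$, where $1\le\kappa=1+o(1)$ and
$$\mathcal E(F)=\kappa\{(I+\Delta_{\rm abs})F(I+\Delta_{\rm abs})-F\}.$$
Diagonalising $\Delta$ shows that
$$\mathcal E\succeq0,\qquad\|\mathcal E\|\le C\min(1,\|\Delta\|_F),\qquad\operatorname{tr}\mathcal E\le Cp^{3/2}\|\Delta\|_F .$$
Here $\|\Delta\|_F^2\le C\rho_*/N$ and $N\ge K^8/3$. By (1), $\rho_*\le C\Lambda\min(p,1+a)$. Hence $\|\mathcal E\|=o(1+a)$ and $\operatorname{tr}\mathcal E=o(\nu)$. Lemma A.3 with $\lambda=1$ now gives
$$\log\tilde T\ge(1-o_P(1))\,r\Lambda-\log2\ge(1+\epsilon-o_P(1))\Lambda .$$
Steps 5 and 6 together prove part 1. ∎

### Proof of Theorem 3.3, part 2

Pass to a subsequence along which $p$ is constant or tends to infinity. Apply Lemma A.4 with $u_s=1_{\{s\le\tau\}}-\theta$ and $\rho=(1-\epsilon/2)\rho_*(\Lambda)$. Then $N=\tau(n-\tau)/n$. By part 1 of the lemma, the prior gives probability $1-o(1)$ to the stated alternatives.

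Convexity gives $\mathcal I(\rho)\le(1-\epsilon/2)\Lambda$. For a test $\phi$ of size at most $e^{-\Lambda}$, part 2 of the lemma yields
$$\mathbb E_Q\phi\le Q\big(L>e^{(1-\epsilon/4)\Lambda}\big)+e^{-\epsilon\Lambda/4}\to0 .\qquad∎$$

### Proof of Theorem 4.1

Part 1 follows from Theorem 3.2 and Markov's inequality.

For part 2, let $j=\lfloor\Lambda\log\{\tau/(n-\tau)\}\rfloor$. Both $\tau-t_{j-1}$ and $t_{j+2}-\tau$ are of exact order $\min(\tau,n-\tau)/\Lambda$. So the intervals that define $T_j$ satisfy the conditions of Theorem 3.3. With high probability $T_j\ge e^{(1+\epsilon/2)\Lambda}$. The average has only $O(\Lambda e^\Lambda)$ terms, all non-negative, so it tends to infinity in probability.

For part 3, pass to a subsequence as before. Let $\Lambda=\log\log n$ and $\rho=(1-\epsilon/2)\rho_*(\Lambda)$. Put $\tau_j=\lceil n^{2/3}\rceil\lceil\Lambda^2\rceil^j$, and let $R$ be the largest $j$ with $\tau_j\le n^{3/4}$. Then $\log R\sim\Lambda$.

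For $1\le j\le R$, let $Q_j$ and $L_j$ be given by Lemma A.4 with $u_s=1_{\{s\le\tau_j\}}$. Each prior gives probability $1-o(1)$ to the stated alternatives. This limit and those below are uniform in $j$, because the lemma holds along every sequence. It suffices to prove that $R^{-1}\sum_jL_j\to1$ in $L^1(P_0)$.

Let $\mathcal F_j$ be generated by $X_1,\dots,X_{\tau_j}$. Put $L_j^-=\mathbb E_{P_0}(L_j\mid\mathcal F_{j-1})$ and $L_j'=L_j/L_j^-$. The ratio $L_j^-$ is that of Lemma A.4 with $N=\tau_{j-1}$ and signal $\rho\tau_{j-1}/\tau_j\le\rho_*/\Lambda^2$. By part 3 of the lemma,
$$\mathbb E_{P_0}|L_j-L_j'|=\mathbb E_{P_0}|L_j^--1|\to0 .$$
Let $A=e^{(1-\epsilon/4)\Lambda}$. By part 2 of the lemma,
$$\mathbb E_{P_0}(L_j'-A)_+\le Q_j(L_j>A)+o(1)\to0 .$$
The variables $L_j'-1$ are martingale differences under $P_0$. Split $L_j'$ into $\min(L_j',A)$ and $(L_j'-A)_+$, and centre each part given $\mathcal F_{j-1}$. The average of the first parts has variance at most $A/R\to0$. The average of the second parts tends to zero in $L^1$. This proves the claim. ∎

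### Proof of Theorem 4.2

Let $h=n-n'$, and for $0\le s\le h$ let $\phi^{(s)}=\phi_n(X_{s+1},\dots,X_{s+n'})$. Fix a small $\delta\le\alpha/3$. We reject if at least one of the following occurs:

1. $\phi^{(0)}=1$ and $\sum_{s=0}^h\phi^{(s)}\le\delta h$;
2. $\phi^{(h)}=1$ and $\sum_{s=0}^h\phi^{(s)}\le\delta h$;
3. the scan test of regime (b) rejects, at level $\alpha/3$ and with $\Lambda=\max(1,\log\log\log n)$.

*Level.* Under $H_0$, the $\phi^{(s)}$ extend to a stationary sequence. Let $A_t$ be the event that $\phi^{(t)}=1$ and $\sum_{s=t}^{t+h}\phi^{(s)}\le\delta h$. At most $\delta h$ of the events $A_0,\dots,A_h$ can occur, because the sum belonging to the earliest one counts them all. By stationarity, $\mathbb P(A_0)\le\delta h/(h+1)\le\delta$. The second event is treated symmetrically. The level is therefore at most $\alpha$.

*Power near the ends.* Consider an independent alternative with $\rho\ge(1+\epsilon)\rho_n$ and $\tau\le\delta h/2$. The signal of the first $n'$ observations is at least $(1-C\delta)\rho$, where $C$ depends only on $M$ and $\epsilon$. This is at least $\rho_n$ if $\delta$ is small. So $\phi^{(0)}=1$ with high probability.

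The windows with $s\ge\tau$ contain no change, so by Markov's inequality they contribute $o_P(h)$ rejections. The remaining windows number at most $\delta h/2$. Hence the first event occurs with high probability. If $n-\tau\le\delta h/2$, the same argument applies to the second event.

*Power elsewhere.* For all other $\tau$, the quantity $|\log\{\tau/(n-\tau)\}|$ is bounded. Part 3 of Theorem 4.1, applied with $n'$ observations, shows that $\rho_n\ge\frac12\rho_*(\log\log n')$ for large $n$. By (1), $\rho_n/\rho_*(\log\log\log n)\to\infty$. Part 2 of Theorem 4.1 then shows that the third event occurs with high probability. ∎
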